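\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
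\newcommand{\bDelta}{\boldsymbol{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}

\title{Location tests with finite-sample level and\\ uniform-over-dimension efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
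Location tests for high-dimensional data are calibrated either by permutations, which are exact only when the populations are identical, or by limit theorems, whose conditions cannot be checked from one sample. In this work, the multi-sample spatial rank hypothesis is tested with the populations left arbitrary. We ask for a test whose size is at most the nominal level for every sample size, every dimension and all null distributions, and whose power is asymptotically no smaller than that of the ideal Gaussian test, based on the same norm, with known covariance. It is proved that both demands can be met uniformly over the dimensions $p\le p_n$ if and only if $p_n=o(n^2)$. Beyond this range the power demand cannot be met even by tests of asymptotic level. No condition on moments, symmetry or eigenvalues is involved. The positive result holds for every bounded multi-sample kernel and depends on the Frobenius norm of the covariance instead of the dimension. We also give an explicit test whose level follows from a martingale inequality with no unknown constants, and which is efficient for $p=o(n^2/\log^2 n)$. It reproduces the rejection event of the ideal test by a sequence of bets.
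\end{abstract}

\section{Introduction}\label{sec:intro}

Comparing the locations of several populations is a basic problem for data with many variables. Tests based on the unscaled Euclidean norm of a mean (\cite{bai,chenqin,zhang}), or of an average of spatial signs (\cite{wpl,cc17,cc22}), can be computed in any dimension. Their usual justifications require either that the dimension $p$ be fixed or that it grow with the sample size $n$ under conditions on the covariance. Chowdhury, Dutta and Genton \cite{cdg} pointed out that a user cannot tell which regime applies, and asked for tests whose size and power are controlled uniformly over $p$. They studied a class of kernel-based multi-sample tests, including the spatial sign (SS) test of \cite{cc22}, in the location shift model and under a convergence and summability condition on the normalized eigenvalues. The two-sample theory is developed further in \cite{sequel}.

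Several other approaches reduce the dependence on the regime. They include sample splitting \cite{kim}, approximate randomization and the wild bootstrap (\cite{wangxu,zhaofeng}), dimension-free invariance principles \cite{huang}, and Gaussian and bootstrap approximations over balls (\cite{fang,chakdas}). Outside symmetric or exchangeable models, these control the size only approximately, and under restrictions on the distribution. For instance, the bounds in \cite{fang,chakdas} are informative only if the effective dimension $(\tr\bSigma)^2/\tr\bSigma^2$ is $o(n)$. Permutation tests have finite-sample level for identical populations, but lose it when the populations differ in spread or shape \cite{chung}. The latter situation is the nonparametric Behrens--Fisher problem.

In this work, we determine how far the aim of \cite{cdg} can be achieved in that problem. We call a test \emph{exact} if its rejection probability is at most $\alpha$ under every null distribution, for the given $n$ and $p$. We compare its power with the power that the norm test would have if the vector of rank averages were Gaussian with known covariance. The main result, Theorem \ref{thm:main}, is that exact tests can attain this benchmark asymptotically, uniformly over the distributions and over $p\le p_n$, if and only if $p_n=o(n^2)$. The only restriction on the distributions, needed for the power alone, is that ties between two of the groups have probability at most $1/2$. The necessity applies to all tests, including those that are only asymptotically valid. Thus, finite-sample validity costs nothing to first order in the entire range in which uniform asymptotic validity costs nothing.

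For the mean of a bounded real random variable, Romano and Wolf \cite{romano} showed that finite-sample validity and asymptotic efficiency are compatible; see also \cite{austern}. Our first test follows their principle of absorbing an approximation error in a slightly reduced level. Our second test uses betting (\cite{shafer,waudby,shekhar}). The replication of a Gaussian payoff by bets underlies the game-theoretic central limit theorem of \cite{shafer}, and related ideas are used for inference in \cite{voracek,koning}. Three difficulties are particular to the present problem. First, the covariance cannot be estimated consistently in Frobenius norm once the effective dimension reaches $n$. Second, in that range the required bets have unbounded norm, so that boundedness of the kernel no longer keeps the capital nonnegative. Third, the statistic is a multi-sample $U$-statistic whose H\'ajek projection is unknown. Our lower bound uses rare contamination in the manner of Bahadur and Savage \cite{bahadur}.

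In Section \ref{sec:theory}, the two tests are constructed for a general bounded kernel and their size and power are bounded. In Section \ref{sec:multi}, the results are applied to spatial ranks and the range of dimensions is shown to be optimal. Section \ref{sec:comparison} compares the guarantees with those of existing tests, and Section \ref{sec:conclusion} discusses their limitations. All proofs are given in the Appendix.

\section{Main theoretical results}\label{sec:theory}

The first subsection introduces the benchmark and a test based on a critical value. The second subsection converts this test into a sequence of bets.

\subsection{Definitions and a threshold test}\label{subsec:threshold}

Let $\bY_{k,i}$, $i=1,\ldots,n_k$, $k=1,\ldots,K$, be independent, with $\bY_{k,i}$ having distribution $\nu_k$. Put $n=\sum_k n_k$ and $\lambda_k=n_k/n$. A \emph{tuple} consists of one observation from each group, and $(\bY_1,\ldots,\bY_K)$ denotes a generic tuple. Let $\bH$ be a measurable function of a tuple with values in $\mathbb{R}^d$, where $d$ is arbitrary. We fix $\alpha\in(0,1)$ and $\kappa>0$, and assume:
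\begin{enumerate}[label=(A\arabic*), ref=(A\arabic*)]
\item $\|\bH\|\le 1$. \label{A1}
\item $\lambda_k\ge\kappa$ for every $k$. \label{A2}
\end{enumerate}
Neither assumption concerns the unknown distributions. Define
\[
\btheta=\E[\bH],\qquad \bpsi_k(\by)=\E[\bH\mid\bY_k=\by]-\btheta,\qquad
\bSigma=\sum_{k=1}^K\lambda_k^{-1}\Cov(\bpsi_k(\bY_k)),\qquad \sigma=\|\bSigma\|_F ,
\]
where $\|\cdot\|_F$ is the Frobenius norm. The operator norm is $\|\cdot\|_\op$. We test
\begin{align}\label{H0}
\mathrm{H}_0:\ \btheta=\bzero .
\end{align}

\begin{definition}
Let $\bG\sim\cN(\bzero,\bSigma)$, and let $c_\alpha(\bSigma)$ be the $(1-\alpha)$-quantile of $\|\bG\|^2$. The \emph{Gaussian benchmark} is
\[
\Pi=\P\big[\|\sqrt n\,\btheta+\bG\|^2>c_\alpha(\bSigma)\big].
\]
\end{definition}

Throughout, $C$ denotes positive constants depending only on $K$, $\kappa$ and $\alpha$.

Choose an even integer $N$ with $4\le N\le\sqrt n$. Divide the data into blocks $0,1,\ldots,N$, each containing $m_k=\lfloor n_k/(N+1)\rfloor$ observations of group $k$, and discard the remaining observations. We require that $L=\min_k m_k\ge2$. Let $\bar\bH_j$ be the average of $\bH$ over all tuples in block $j$. Choose also a number $\omega_0\ge N^2/n$, and put
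\[
\rho=N^{-1/8},\qquad \delta=\frac{\alpha}{10}N^{-1/144}.
\]

Block $0$ is used for estimation. For an observation $a$ of group $k$ in this block, let $\hat\bH_a$ be the average of $\bH$ over the tuples of the block that contain $a$. Set
\[
\hat\be_a=\frac{\hat\bH_a-\bar\bH_0}{\sqrt{\lambda_k(m_k-1)}},\qquad
\hat\bSigma=\sum_a\hat\be_a\hat\be_a^\top,\qquad
\hat\sigma^2=\sum_{a\ne a'}\ip{\hat\be_a}{\hat\be_{a'}}^2,\qquad
\omega=\max\{\hat\sigma,\omega_0\}.
\]

\begin{lemma}\label{lem:pilot}
The event $\cG=\big\{|\hat\sigma-\sigma|+\|\hat\bSigma-\bSigma\|_\op\le N^{-1/4}\max\{\sigma,\omega_0\}\big\}$ has probability at least $1-CN^{-1/4}$.
\end{lemma}

From the other blocks we form, starting at $\bx_0=\bzero$ and $y_0=0$,
\[
\bxi_j=\frac{\sqrt n}{N\sqrt\omega}\bar\bH_j,\qquad
\bx_j=\bx_{j-1}+\bxi_j,\qquad y_j=y_{j-1}+2\ip{\bx_{j-1}}{\bxi_j}.
\]
Thus $y_N$ is $\|\bx_N\|^2$ with the within-block terms removed. Given block $0$, the mean of $\bx_N$ is $\bmu=\sqrt{n/\omega}\,\btheta$.

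Let $\bA$ be obtained from $\hat\bSigma/\omega$ by setting to zero all eigenvalues not exceeding $\rho$, and let $v=(1-\|\bA\|_F^2)_+$. The matrix $\bA$ represents the directions that can be estimated, and $v$ accounts for all the others. Let $\phi$ be the $\mathrm{Beta}(4,4)$ distribution function, which has three bounded continuous derivatives on $\mathbb{R}$. Put $f(y)=\phi((y-\hat c)/\delta)$ and
\begin{align}\label{price}
u_j(\bx,y)=\E_*\Big[f\Big(y+2\ip{\bx}{\bG_j}+\|\bG_j\|^2-\E_*\|\bG_j\|^2+\sqrt{2v(1-j^2/N^2)}\,Z\Big)\Big].
\end{align}
Here $\E_*$ integrates only over the auxiliary independent variables $\bG_j\sim\cN(\bzero,(1-j/N)\bA)$ and $Z\sim\cN(0,1)$. The critical value $\hat c$ is determined by $u_0(\bzero,0)=\alpha-5\delta$. Note that $u_N(\bx,y)=f(y)$. Finally, let
\[
\bDelta_j=(\nabla_{\bx}u_j+2\bx\,\partial_yu_j)(\bx_{j-1},y_{j-1}),
\]
which depends only on the blocks preceding block $j$. The next lemma says that the smoothed rejection indicator $f(y_N)$ is nearly a constant plus a sum of linear functions of the successive blocks.

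\begin{lemma}[Uniform-over-dimension replication]\label{lem:hedge}
If $\cG$ occurs, $\hat\sigma\ge\omega_0$ and $\|\bmu\|\le\delta^{-2}$, then, conditionally on block $0$,
\[
\E\Big[\max_{j\le N}\Big|u_j(\bx_j,y_j)-(\alpha-5\delta)-\sum_{i=1}^j\ip{\bDelta_i}{\bxi_i}\Big|\Big]\le C\delta^2 .
\]
\end{lemma}

The \emph{threshold test} takes $\omega_0=N^2/n$. It rejects $\mathrm{H}_0$ if $y_N\ge1/\delta$, or if both $\hat\sigma\ge\omega_0$ and $y_N\ge\hat c+\delta$.

\begin{theorem}\label{thm:threshold}
Assume \ref{A1} and \ref{A2}. There are an integer $N_0=N_0(K,\kappa,\alpha)$ and an absolute constant $\gamma>0$ such that the threshold test has the following properties, for every $d$ and all $\nu_1,\ldots,\nu_K$.
\begin{enumerate}[label=(\alph*)]
\item If $N\ge N_0$ and $\btheta=\bzero$, then $\P[\mathrm{reject}]\le\alpha$.
\item If $\sigma\ge2\omega_0$, then $\P[\mathrm{reject}]\ge\Pi-CN^{-\gamma}$.
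\item If $n\|\btheta\|^2\ge N\max\{\sigma,\omega_0\}$, then $\P[\mathrm{reject}]\ge1-CN^{-\gamma}$.
\end{enumerate}
\end{theorem}

Since $N$ may tend to infinity arbitrarily slowly, the benchmark is attainable over any class of distributions on which $n\sigma\to\infty$ uniformly. Over such a class, (a) and (b) also show that the size tends to $\alpha$.

\subsection{A betting test}\label{subsec:betting}

The level of the threshold test is guaranteed only above an unspecified $N_0$. We now remove this restriction. Define
\[
q=\log(n^{K+3}/\delta),\qquad B=\sqrt{2q\|\hat\bSigma\|_\op/L}+3^{K+2}q/L .
\]

\begin{lemma}\label{lem:radius}
Under \ref{A1}, every deterministic $\bw$ with $\|\bw\|\le1$ satisfies
\[
\P\Big[\max_{1\le j\le N}|\ip{\bar\bH_j-\btheta}{\bw}|>B\Big]\le3ne^{-q}.
\]
\end{lemma}

For a real function $g$ of a tuple, let $\cE_j(g)$ be the average of $\prod_{l=1}^L\{1+g(t_l)\}$ over all sequences $t_1,\ldots,t_L$ of disjoint tuples in block $j$. It has expectation $(1+\E[g])^L$, and it is nonnegative if $g\ge-1$. For two groups of equal size it is a normalized random permanent (cf.\ \cite{rempala}). Let $\bar g_j$ be the average of $g$ over the tuples of block $j$, and let $\|\cdot\|_r$ denote the $L_r$ norm.

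\begin{lemma}\label{lem:product}
Assume \ref{A2}, and let $\beta(g)=\|L\bar g_j\|_2+\|g\|_2$. There is $\beta_0=\beta_0(K,\kappa)\in(0,1)$ such that $\beta(g)\le\beta_0$ implies
\[
\|\cE_j(g)-1-L\bar g_j\|_2\le C\beta(g)^2 .
\]
\end{lemma}

\begin{definition}
A vector $\bb$ is \emph{admissible in round $j$} if it can be written as $\bb=\bw+\sum_{1\le i<j}a_i\bar\bH_i$ with $\|\bw\|+B\sum_i|a_i|\le1$. Its \emph{return} is $R_j(\bb)=\cE_j(g)$, where $g$ is $\ip{\bb}{\bH}$ truncated to $[-1,1]$.
\end{definition}

An admissible vector may have a very large norm. By Lemma \ref{lem:radius}, its inner product with a new value of $\bH$ is nevertheless unlikely to be truncated, so that the bet is almost fair under $\mathrm{H}_0$.

The \emph{betting test} takes $\omega_0=N^2(\log n)/n$ and keeps two accounts. Put $\tau=\sqrt n/(LN\sqrt\omega)$, so that $\bxi_j=L\tau\bar\bH_j$.
\begin{itemize}
\item The first account starts at $W_0=\alpha-2\delta$. If $W_{j-1}\ge\delta$ and $\bb_j=\tau\bDelta_j/\delta$ is admissible in round $j$, then $W_j=W_{j-1}+\delta\{R_j(\bb_j)-1\}$. Otherwise $W_j=W_{j-1}$.
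\item The second account starts at $V_0=\delta$. If $j>N/2$ and $\bb^*=\tau\delta\,\bx_{N/2}/\sqrt{\max\{1,y_{N/2}\}}$ is admissible in round $j$, then $V_j=V_{j-1}R_j(\bb^*)$. Otherwise $V_j=V_{j-1}$.
\end{itemize}
The test rejects $\mathrm{H}_0$ if $\max\{W_N,V_N\}\ge1$. The first account detects local alternatives and the second detects distant ones.

\begin{theorem}\label{thm:betting}
Under \ref{A1} alone, the betting test rejects with probability at most $\alpha$ whenever $\btheta=\bzero$. This holds for all $n_1,\ldots,n_K$ and $N$ for which the test is defined, every $d$ and all distributions. If \ref{A2} also holds, the test satisfies (b) and (c) of Theorem \ref{thm:threshold} with $\omega_0=N^2(\log n)/n$.
\end{theorem}

\section{Multi-sample location tests}\label{sec:multi}

Let $K\ge2$ and let the observations lie in $\mathbb{R}^p$. Write $\bs(\by)=\by/\|\by\|$, with $\bs(\bzero)=\bzero$, and take
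\begin{align}\label{sskernel}
\bH(\by_1,\ldots,\by_K)=\Big(\sqrt{\lambda_k}\sum_{l=1}^K\lambda_l\,\bs(\by_k-\by_l)\Big)_{k=1,\ldots,K}\in\mathbb{R}^{Kp}.
\end{align}
This kernel satisfies \ref{A1}. The SS statistic of \cite{cc22,cdg} is $n$ times the squared norm of the average of $\bH$ over all tuples, and $\bSigma$ is the covariance matrix used there. The hypothesis \eqref{H0} states that every group has expected spatial rank zero in the pooled sample, which is the heteroscedastic hypothesis of \cite{cc22}. It holds if the populations are identical, or if they are symmetric about a common point, and it requires neither. The results of Section \ref{sec:theory} apply equally to any other antisymmetric kernel of norm at most one.

The following geometric lemma allows the condition on $\sigma$ to be replaced by a condition on $p$. Let $\mathcal{P}_p$ be the class of all $(\nu_1,\ldots,\nu_K)$ on $\mathbb{R}^p$ with $\P[\bY_1=\bY_2]\le1/2$. It includes all non-atomic distributions.

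\begin{lemma}\label{lem:geometry}
Under \ref{A2}, there is $c_\kappa>0$, depending only on $\kappa$, such that the kernel \eqref{sskernel} satisfies $\tr\bSigma+\|\btheta\|^2\ge c_\kappa$ on $\mathcal{P}_p$, for every $p$.
\end{lemma}

We say that possibly randomized tests $\varphi_{n,p}$ are \emph{efficient uniformly over $p\le p_n$} if
\[
\limsup_{n\to\infty}\ \sup_{p\le p_n}\ \sup_{\mathcal{P}_p}\big(\Pi-\E[\varphi_{n,p}]\big)\le0 .
\]

\begin{theorem}\label{thm:main}
Consider the kernel \eqref{sskernel}, a sequence of group sizes satisfying \ref{A2}, and positive integers $p_n$. The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $p_n=o(n^2)$.
\item There are tests, efficient uniformly over $p\le p_n$, such that $\E[\varphi_{n,p}]\le\alpha$ for every $n$, every $p$ and all distributions satisfying $\mathrm{H}_0$.
\item There are tests, efficient uniformly over $p\le p_n$, such that
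\[
\limsup_{n\to\infty}\ \sup_{p\le p_n}\ \sup_{\mathcal{P}_p\cap\mathrm{H}_0}\E[\varphi_{n,p}]\le\alpha .
\]
\end{enumerate}
If $p_n=o(n^2/\log^2n)$, the betting test can be used in (ii).
\end{theorem}

When $p$ is of larger order than $n^2$, the loss of power is complete, even against a Gaussian shift.

\begin{proposition}\label{prop:shift}
Assume \ref{A2}. Let $p\ge4$, $\nu_1=\cN(\ba,\bI_p)$ and $\nu_k=\cN(\bzero,\bI_p)$ for $k\ge2$. Every test with level $\alpha$ on $\mathrm{H}_0$ has power at most $\alpha\exp(Cn\|\btheta\|)$ against these distributions. If $p/n^2\to\infty$, there are shifts $\ba$ for which this bound tends to $\alpha$ while $\Pi\to1$.
\end{proposition}

By Theorem \ref{thm:threshold}(c), an exact test is consistent in any dimension once $\|\btheta\|^2$ exceeds $\sigma/n+1/n^2$ by a prescribed diverging factor. Proposition \ref{prop:shift} shows that the term $1/n^2$ cannot be removed.

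\section{Comparison of performance}\label{sec:comparison}

Our comparison is theoretical. For fixed $p$ and the shrinking alternatives of \cite{cc22}, the limit of $\Pi$ is the asymptotic power of the SS test. If $\|\bSigma\|_\op/\sigma\to0$ and $n\|\btheta\|^2/\sigma$ is bounded, the central limit theorem gives
\[
\Pi=\Phi\Big(-z_\alpha+\frac{n\|\btheta\|^2}{\sqrt2\,\sigma}\Big)+o(1),
\]
where $\Phi(z_\alpha)=1-\alpha$. This is the form of the power in \cite{chenqin,wpl,cc17}. The present tests attain both expressions, as well as the intermediate ones. Although they divide the data into blocks, they do not lose the factor $\sqrt2$ in the signal-to-noise ratio that is incurred by the cross $U$-statistic of \cite{kim}.

Under the null hypothesis, $\tr\bSigma$ is bounded above and below on $\mathcal{P}_p$ by Lemma \ref{lem:geometry}. Hence $n\sigma\to\infty$ means that the effective dimension is $o(n^2)$, compared with $o(n)$ for the bounds in \cite{fang,chakdas}. The actual dimension may be arbitrarily large if the variables are sufficiently correlated. When the condition fails, only the power is affected.

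\section{Concluding remarks}\label{sec:conclusion}

We have identified the range of dimensions in which the spatial rank hypothesis can be tested for arbitrary populations without loss relative to the Gaussian benchmark, and we have shown that the level can be guaranteed in finite samples. For $K=2$, inverting either test over shifts of one sample gives a finite-sample confidence region for a solution $\ba$ of $\E[\bs(\bY_1-\bY_2-\ba)]=\bzero$, the spatial Hodges--Lehmann shift. For $K=1$ and $\bH(\by)=\bs(\by-\ba)$, it gives such a region for the spatial median of a non-atomic distribution, with no symmetry assumption.

The power statements are first-order results. Our proof gives $\gamma=1/1152$, the tuning has not been optimized, and we make no claim about power in small samples. The benchmark is the power of the Euclidean norm test, and other tests can exceed it in particular directions. The averages $\cE_j$ are expensive to compute. Averaging over randomly drawn sequences of tuples preserves the level, by the same proof, but our power bound uses the full average. We do not know whether the logarithm is needed for the betting test.

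\appendix
\section*{Proofs of mathematical results}

We write $a\lesssim b$ for $a\le Cb$. Except in the proofs of Lemma \ref{lem:radius} and of the level of the betting test, which use explicit constants, we use $m_k\asymp L\asymp n/N$, $\sigma\lesssim1$ and
\[
\tau\asymp(n\omega)^{-1/2}\le1/N .
\]
The power bounds are trivial for bounded $N$, so we may suppose in their proofs that $N$ is large.

Let $\bH=\sum_{I\subset\{1,\ldots,K\}}\bH_I$ be the Hoeffding decomposition. Thus $\bH_\emptyset=\btheta$, $\bH_{\{k\}}=\bpsi_k$, $\|\bH_I\|\le2^{|I|}$, and $\bH_I$ has mean zero in each of its arguments. For real martingale differences and $r\ge2$, Rio's inequality \cite{rio} states that
\begin{align}\label{rio}
\Big\|\sum_iD_i\Big\|_r^2\le(r-1)\sum_i\|D_i\|_r^2 .
\end{align}
For $r=4$ the same holds in a Hilbert space with an absolute constant, by Burkholder's inequality. Applying this to one group at a time, we see that a block average of $\bH_I$ has $L_4$ norm $\lesssim L^{-|I|/2}$.

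\begin{proof}[Proof of Lemma \ref{lem:pilot}]
For an observation $a$ of group $k$, put $\be_a=\bpsi_k(\bY_a)/\sqrt{\lambda_km_k}$, $\bSigma_a=\E[\be_a\be_a^\top]$ and $\bZ_a=\be_a\be_a^\top-\bSigma_a$. Then $\sum_a\bSigma_a=\bSigma$, $\bSigma_a\preceq\bSigma/L$, and $\|\be_a\|^2\le b$ for some $b\asymp1/L$. We have
\[
\bZ_a^2\preceq2b(\be_a\be_a^\top+\bSigma_a),\qquad \E[\bZ_a^2]\preceq b\bSigma_a .
\]
Expanding the square of $\sum_a\bZ_a$ shows that $X=\|\sum_a\bZ_a\|_\op$ satisfies
\[
X^2\le2b(X+2\sigma)+\Big\|\sum_{a\ne a'}\bZ_a\bZ_{a'}\Big\|_F .
\]
The last term has second moment at most $2\sum_{a\ne a'}\tr(\E[\bZ_a^2]\E[\bZ_{a'}^2])\le2b^2\sigma^2$. Therefore $\E[X^2]\lesssim b\sigma+b^2$.

Next, $\bar\sigma^2=\sum_{a\ne a'}\ip{\be_a}{\be_{a'}}^2$ has mean between $(1-1/L)\sigma^2$ and $\sigma^2$. By its Hoeffding decomposition,
\[
\Var(\bar\sigma^2)\lesssim\sum_a\E(\be_a^\top\bSigma\be_a)^2+\sum_{a\ne a'}\E\ip{\be_a}{\be_{a'}}^4\le b\sigma^3+b^2\sigma^2 .
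\]
Since $|\bar\sigma-\sigma|\le|\bar\sigma^2-\sigma^2|/\sigma$, we get $\E(\bar\sigma-\sigma)^2\lesssim b\sigma+b^2$. This is also true if $\sigma=0$.

Both $\hat\bH_a-\btheta-\bpsi_k(\bY_a)$ and $\bar\bH_0-\btheta$ have second moment $\lesssim1/L$. Hence $D^2=\sum_a\|\hat\be_a-\be_a\|^2$ has mean $\lesssim b$. Replacing the $\be_a$ by the $\hat\be_a$ changes their Gram matrix, and also $\sum_a\be_a\be_a^\top$, by at most $2(\sigma+X)^{1/2}D+D^2$ in Frobenius norm. Consequently
\[
\E\big[|\hat\sigma-\sigma|+\|\hat\bSigma-\bSigma\|_\op\big]\lesssim\sqrt{b\sigma}+b\lesssim N^{-1/2}\max\{\sigma,\omega_0\},
\]
because $b\lesssim\omega_0/N$. Markov's inequality completes the proof.
\end{proof}

On $\cG$ we have $|\omega/\max\{\sigma,\omega_0\}-1|\le N^{-1/4}$. If also $\hat\sigma\ge\omega_0$, then $\sigma/\omega=1+O(N^{-1/4})$. Conditionally on block $0$, write $\bxi_j=\bmu/N+\bzeta_j$, $\bGamma=N\Cov(\bzeta_j)$ and $M=1+\|\bmu\|$. We need the following moment bounds.

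\begin{lemma}\label{lem:moments}
On $\cG$, conditionally on block $0$, we have $\bGamma\succeq\bSigma/\omega$, $\|\bGamma-\bSigma/\omega\|_F\lesssim1/N$, $\|\bGamma\|_F\lesssim1$, and, for deterministic $\bw$,
\begin{align}\label{mom1}
\|\ip{\bw}{\bzeta_1}\|_4\lesssim\|\bw\|N^{-1/2},\qquad
\|\ip{\bzeta_1}{\bzeta_2}\|_4\lesssim N^{-1},\qquad
\|\bzeta_1^\top\bGamma\bzeta_1\|_2\lesssim N^{-1}.
\end{align}
If $M\lesssim\sqrt N$ and $\bx$ is a sum of distinct $\bxi_i$ with $i\ne j$, then
\begin{align}\label{mom2}
\|\ip{\bw}{\bx}\|_4\lesssim M\|\bw\|,\qquad \|\ip{\bx}{\bxi_j}\|_4\lesssim MN^{-1/2}.
\end{align}
These bounds persist if some of the $\bzeta_i$ are replaced by independent $\cN(\bzero,\bGamma/N)$ vectors.
\end{lemma}

\begin{proof}
Write $\bzeta_j=\bU_j+\br_j$, where $\bU_j$ collects the linear terms of the Hoeffding decomposition. The two parts are uncorrelated, and $\|\br_j\|$ has $L_4$ norm $\lesssim\tau\lesssim1/N$. Also,
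\[
N\Cov(\bU_j)=\omega^{-1}\sum_k\frac{n}{Nm_k}\Cov(\bpsi_k),\qquad 0\le\frac{n}{Nm_k}-\frac1{\lambda_k}\lesssim\frac1N ,
\]
where we used $N^2\le n$. This proves the assertions on $\bGamma$.

The vector $\bU_2$ is a sum of independent centered vectors $\bz_a$ of norm $\lesssim1/N$, whose covariances add up to at most $\bGamma/N$. Thus
\begin{align}\label{fourth}
\E\ip{\bw}{\bU_2}^4\le3N^{-2}(\bw^\top\bGamma\bw)^2+\sum_a\E\ip{\bw}{\bz_a}^4\lesssim\|\bw\|^4N^{-2},
\end{align}
which gives the first bound in \eqref{mom1}. Further, $\sum_a\E(\bz_a^\top\bGamma\bz_a)^2\lesssim N^{-3}$, so $\E(\bU_1^\top\bGamma\bU_1)^2\lesssim N^{-2}$. For independent copies $\bz_a'$, we have $\sum_{a,a'}\E\ip{\bz_a}{\bz'_{a'}}^4\lesssim N^{-6}$. Applying the first inequality in \eqref{fourth} twice yields $\E\ip{\bU_1}{\bU_2}^4\lesssim N^{-4}$. The terms $\ip{\bzeta_1}{\br_2}$ and $\ip{\br_1}{\bU_2}$ have $L_4$ norm $\lesssim N^{-3/2}$, by conditioning on the remainder. This gives the second bound. The third follows from it by Jensen's inequality, since $\bzeta_1^\top\bGamma\bzeta_1=N\E[\ip{\bzeta_1}{\bzeta_2}^2\mid\bzeta_1]$.

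The bounds \eqref{mom1} hold for Gaussian vectors directly, and for mixed pairs by the third bound. Finally, \eqref{mom2} follows from \eqref{mom1} and \eqref{rio} after separating the means.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:hedge}]
We have $\|\bGamma-\hat\bSigma/\omega\|_\op\lesssim\rho^2$ and $\|\bGamma\|_F^2=1+O(\rho^2)$. Suppose that $N$ is large. Let $\bP$ be the projection onto the range of $\bA$, and let $\bD=\bGamma-\bA$. By Weyl's inequality, each nonzero eigenvalue of $\bA$ is at most twice the corresponding eigenvalue of $\bGamma$. Hence
\begin{align}\label{Afacts}
\|\bA\|_F\lesssim1,\quad \tr\bA\lesssim\rho^{-1},\quad \tr\bP\lesssim\rho^{-2},\quad
\|\bD\|_\op\lesssim\rho,\quad \|\bP\bD\bP\|_\op\lesssim\rho^2 .
\end{align}
In particular $|\tr\bA\bD|\lesssim\rho$. Therefore
\[
\tr\bD\bGamma=1-\|\bA\|_F^2+O(\rho),\qquad \tr\bD\bGamma=\|\bD\|_F^2+\tr\bA\bD\ge-C\rho ,
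\]
and so
\begin{align}\label{vfact}
|\tr\bD\bGamma-v|\lesssim\rho .
\end{align}

Fix $j$, and put $t=(j-1)/N$ and $\bz=\bx_{j-1}+\bG_j$. Let $T$ be the argument of $f$ in \eqref{price} at the point $(\bx_{j-1},y_{j-1})$. Then
\begin{align}\label{delta}
\bDelta_j=2\E_*[f'(T)\bz],\qquad u_j(\bx_j,y_j)=\E_*[f(T+X)],\qquad X=2\ip{\bz}{\bxi_j}.
\end{align}
Write $\bG_{j-1}=\bG_j+\bgamma$ with an independent $\bgamma\sim\cN(\bzero,\bA/N)$, and let $Z'$ be a further standard normal variable. Then $u_{j-1}(\bx_{j-1},y_{j-1})=\E_*[f(T+X')]$, where
\[
X'=2\ip{\bz}{\bgamma}+\|\bgamma\|^2-\tr\bA/N+\sqrt{2v(2j-1)}\,Z'/N .
\]
Given the earlier blocks, $\bG_j$ and $Z$, the variable $X'$ has mean zero, and the conditional second moments of $X$ and $X'$ are, respectively,
\[
\frac4N\bz^\top\bGamma\bz+\frac4{N^2}\ip{\bz}{\bmu}^2
\qquad\text{and}\qquad
\frac4N(\bz^\top\bA\bz+vt)+O(N^{-2}).
\]
By \eqref{mom1} and \eqref{Afacts}, $\|\bP\bzeta_j\|$ has $L_4$ norm $\lesssim\rho^{-1}N^{-1/2}$. Since $M\lesssim\rho^{-1}$, the variable $\|\bP\bz\|$ has $L_4$ norm $\lesssim\rho^{-1}$. Together with \eqref{mom2}, this gives
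\begin{align}\label{Xbound}
\|X\|_4+\|X'\|_4\lesssim\rho^{-1}N^{-1/2}=N^{-3/8}.
\end{align}

We expand $f$ to second order at $T$. This expresses
\[
u_j(\bx_j,y_j)-u_{j-1}(\bx_{j-1},y_{j-1})-\ip{\bDelta_j}{\bxi_j}
\]
as a sum of three terms. The first is the Taylor remainder, with $L_1$ norm $\lesssim\delta^{-3}N^{-9/8}$. The second is the martingale difference obtained by centering $X^2$, with $L_2$ norm $\lesssim\delta^{-2}N^{-3/4}$. The third comes from the difference of the conditional second moments, and has $L_1$ norm
\[
\lesssim\delta^{-2}\big(N^{-1}\E|\bz^\top\bD\bz-vt|+M^4N^{-2}\big).
\]

To bound the last expectation, write $\bz=\bx^\circ+\bw$ with $\bx^\circ=\sum_{i<j}\bzeta_i$ and $\bw=t\bmu+\bG_j$. The variable $\bx^{\circ\top}\bD\bx^\circ$ has mean $t\tr\bD\bGamma$. Since $|\bzeta_1^\top\bD\bzeta_1|\lesssim\bzeta_1^\top\bGamma\bzeta_1+\|\bP\bzeta_1\|^2$, its variance is at most
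\[
N\E(\bzeta_1^\top\bD\bzeta_1)^2+2\tr(\bD\bGamma\bD\bGamma)\lesssim\rho^{-4}N^{-1}+\rho^2\lesssim\rho^2 .
\]
Also $\E\|\bD\bx^\circ\|^2\le\tr\bD^2\bGamma\lesssim\rho$, so $\E|\ip{\bD\bx^\circ}{\bw}|\lesssim M\sqrt\rho$. As $\bG_j$ lies in the range of $\bP$, we have $\E|\bw^\top\bD\bw|\lesssim M^2\rho+\rho^2\tr\bA\lesssim M^2\rho$. With \eqref{vfact}, these bounds give $\E|\bz^\top\bD\bz-vt|\lesssim M^2\sqrt\rho$.

Summing over $j$ and applying Doob's inequality to the martingale, we bound the expectation in the lemma by a constant times
\[
\delta^{-3}N^{-1/8}+\delta^{-2}N^{-1/4}+\delta^{-2}(M^2N^{-1/16}+M^4/N)\lesssim\delta^2 ,
\]
because $M\lesssim\delta^{-2}$ and $N^{-1/16}\asymp\delta^9$. For bounded $N$, the assertion follows directly from \eqref{mom1}, \eqref{mom2}, \eqref{delta} and $\|\bA\|_\op\lesssim1$.
\end{proof}

This proof uses only the bounds in Lemma \ref{lem:moments}. It therefore also applies when every $\bxi_j$ is replaced by $\bzeta_j$.

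\begin{proof}[Proof of Theorem \ref{thm:threshold}]
By Lemma \ref{lem:pilot}, $\P[\cG^c]\lesssim\delta^2$. We condition on block $0$ and suppose that $\cG$ occurs. A direct calculation gives
\begin{align}\label{ymoments}
\E[y_j]=\frac{j(j-1)}{N^2}\|\bmu\|^2,\qquad \Var(y_j)\lesssim1+\|\bmu\|^2 .
\end{align}

(a) Under $\mathrm{H}_0$, \eqref{ymoments} gives $\P[y_N\ge1/\delta]\lesssim\delta^2$. The variables $\ip{\bDelta_j}{\bxi_j}$ have mean zero. So, if $\hat\sigma\ge\omega_0$, Lemma \ref{lem:hedge} gives
\[
\P[y_N\ge\hat c+\delta]\le\E[f(y_N)]\le\alpha-5\delta+C\delta^2 .
\]
The size is thus at most $\alpha-5\delta+C\delta^2$, which is at most $\alpha$ for $N\ge N_0$.

(c) If $\|\bmu\|>\delta^{-2}$, then \eqref{ymoments} gives $\P[y_N<1/\delta]\lesssim\delta^4$. The hypothesis of (c) implies $\|\bmu\|^2\ge N/2>\delta^{-4}$.

(b) Here $\cG$ implies $\hat\sigma\ge\omega_0$. By the preceding paragraph we may assume that $\|\bmu\|\le\delta^{-2}$. Let $\bG\sim\cN(\bzero,\bSigma/\omega)$ and $Q_{\bmu}=\|\bmu+\bG\|^2-\E\|\bG\|^2$. Define $c^*$ by $\P[Q_{\bzero}>c^*]=\alpha$, so that $\Pi=\P[Q_{\bmu}>c^*]$.

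Let $\tilde f$ be any translate of $f$. Replace the $\bxi_j$, one at a time, by Gaussian vectors with the same mean and covariance. Since $y_N$ is affine in each $\bxi_j$, Taylor's formula and \eqref{mom2} show that $\E[\tilde f(y_N)]$ changes by at most $C\delta^{-3}M^3N^{-1/2}$. For the Gaussian vectors, $y_N=\|\bx_N\|^2-\sum_j\|\bxi_j\|^2$, and the last sum differs from $\tr\bGamma$ by $\lesssim M^2N^{-1/2}$ in $L_2$. Moreover, we may write $\bx_N=\bmu+\bG+\bG'$ with $\bG'$ an independent centered Gaussian vector and $\|\Cov(\bG')\|_F\lesssim1/N$. Then $\|\bx_N\|^2-\tr\bGamma$ differs from $Q_{\bmu}$ by $\lesssim MN^{-1/2}$ in $L_2$. Hence, for the original vectors,
\begin{align}\label{lindeberg}
|\E[\tilde f(y_N)]-\E[\tilde f(Q_{\bmu})]|\lesssim\delta .
\end{align}

Applying Lemma \ref{lem:hedge} and \eqref{lindeberg} to the centered vectors $\bzeta_j$, we obtain
\[
\P[Q_{\bzero}>\hat c]\ge\E[f(Q_{\bzero})]\ge\alpha-C\delta .
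\]
Suppose that $h=\hat c-c^*>0$. The variable $\min\{1,(Q_{\bzero}-c^*)_+/h\}$ equals $0$ with probability $1-\alpha$ and equals $1$ with probability at least $\alpha/2$. It lies strictly between these values with probability $\lesssim\delta$. As a function of standard normal coordinates, $Q_{\bzero}$ satisfies $\E\|\nabla Q_{\bzero}\|^4\lesssim1$. The Gaussian Poincar\'e inequality and the Cauchy--Schwarz inequality give $\alpha(1-\alpha)/2\lesssim h^{-2}\delta^{1/2}$. In all cases, therefore, $\hat c\le c^*+C\delta^{1/4}$.

The Carbery--Wright inequality \cite{carbery} implies that a quadratic polynomial in Gaussian variables with variance at least one falls in an interval of length $h$ with probability $\lesssim\sqrt h$. Since $\Var(Q_{\bmu})\ge2\sigma^2/\omega^2\ge1$, we conclude from \eqref{lindeberg} that
\begin{align}\label{localpower}
\P[y_N\ge\hat c+\delta]\ge\E[f(y_N-\delta)]\ge\P[Q_{\bmu}\ge\hat c+2\delta]-C\delta\ge\Pi-C\delta^{1/8}.
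\end{align}
This proves (b) with $\gamma=1/1152$. The proof of \eqref{localpower} is valid for any $\omega_0\ge N^2/n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:radius}]
If $q>L$, then $B>2$ and there is nothing to prove. Suppose that $q\le L$. Put $g=\ip{\bw}{\bH}$ and $v_k=\Var\ip{\bw}{\bpsi_k}$.

By \eqref{rio}, a block average of the Hoeffding component $g_I$ has $L_q$ norm at most $(2\sqrt{q/L})^{|I|}$. The sum of these averages over $|I|\ge2$ therefore exceeds $e\,3^Kq/L$ in absolute value with probability at most $e^{-q}$. Applying Bernstein's inequality to the linear terms, we find that, outside an event of probability $N(2K+1)e^{-q}$,
\begin{align}\label{bern}
\max_{1\le j\le N}|\bar g_j-\E[g]|\le\sqrt{2q/L}\sum_k\sqrt{v_k}+(2K+e\,3^K)q/L .
\end{align}

For $m$ independent copies of a variable in $[0,1]$, the standard deviation exceeds the square root of the unbiased sample variance by more than $\sqrt{2q/(m-1)}$ with probability at most $e^{-q}$ (Theorem 10 in \cite{maurer}). We apply this, after rescaling, to the values $\E[g\mid\bY_a]\in[-1,1]$ of group $k$ in block $0$. The allowance is at most $4\sqrt{q/L}$.

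Given $\bY_a$, the variable $\ip{\bw}{\hat\bH_a}$ is an average of means of $L$ independent variables in $[-1,1]$. By Hoeffding's inequality \cite{hoeffding}, it differs from $\E[g\mid\bY_a]$ by more than $\sqrt{2q/L}$ with probability at most $2e^{-q}$. Changes no larger than this alter a sample standard deviation by at most $2\sqrt{q/L}$.

Let $\hat v_k$ be the unbiased sample variance of the $\ip{\bw}{\hat\bH_a}$ in group $k$. Outside an event of probability $(K+2\sum_km_k)e^{-q}$, we thus have $\sqrt{v_k}\le\sqrt{\hat v_k}+6\sqrt{q/L}$ for all $k$. Moreover,
\[
\Big(\sum_k\sqrt{\hat v_k}\Big)^2\le\sum_k\hat v_k/\lambda_k=\bw^\top\hat\bSigma\bw\le\|\hat\bSigma\|_\op .
\]
Since $(6\sqrt2+2)K+e\,3^K\le3^{K+2}$, the right side of \eqref{bern} is then at most $B$. As $n\ge2K(N+1)$, the exceptional probabilities add up to at most $3ne^{-q}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:product}]
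We have $\cE_j(g)=\sum_{r=0}^L\binom LrU_r$, where $U_r$ is the average of $g(t_1)\cdots g(t_r)$ over sequences of $r$ disjoint tuples. Here $U_0=1$ and $U_1=\bar g_j$.

Expand each factor by its Hoeffding decomposition, and consider one term $\prod_{l\le r}g_{I_l}(t_l)$. It involves $d_k=\#\{l:k\in I_l\}$ observations of group $k$, has mean zero in each of them, and has $L_2$ norm $\prod_l\|g_{I_l}\|_2$. Its values at two sequences of tuples are orthogonal unless they involve the same observations. For two independent uniformly chosen sequences, this happens with probability
\[
\prod_k\binom{m_k}{d_k}^{-1}\le\prod_k(r/L)^{d_k}.
\]
It follows that $\|U_r\|_2\le\{\sum_I(r/L)^{|I|/2}\|g_I\|_2\}^r$. Using $\binom Lr\le(eL/r)^r$, we get
\[
\binom Lr\|U_r\|_2\le e^r\Big(L|\E[g]|+\sqrt L\sum_k\|g_{\{k\}}\|_2+\sum_{|I|\ge2}\|g_I\|_2\Big)^r\le\{C\beta(g)\}^r .
\]
The last step uses the orthogonality of the components and $m_k\lesssim L$. Summing over $r\ge2$ proves the lemma.
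\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:betting}]
Let $\cF_j$ be generated by blocks $0,\ldots,j$, and let $\bH'$ be the value of $\bH$ at an independent tuple.

\emph{Level.} Suppose that $\btheta=\bzero$, and put
\[
\pi_j=\P\Big[\max_{1\le i<j}|\ip{\bar\bH_i}{\bH'}|>B\ \Big|\ \cF_{j-1}\Big].
\]
Lemma \ref{lem:radius} gives $\E[\pi_j]\le3ne^{-q}$. Let $\bb$ be $\cF_{j-1}$-measurable and admissible. Then $|\ip{\bb}{\bH'}|\le1$ outside the event defining $\pi_j$, and $\|\bb\|\le\max\{1,1/B\}\le L$. Since $\ip{\bb}{\bH'}$ has conditional mean zero, its truncation has conditional mean at most $L\pi_j$. Hence $\E[R_j(\bb)\mid\cF_{j-1}]\le\exp(L^2\pi_j)$.

Returns are nonnegative and stakes never exceed the capital. So $W_j\ge0$ and $\E[W_j\mid\cF_{j-1}]\le W_{j-1}\exp(L^2\pi_j)$. For $w,x\ge0$ we have $\min\{we^x,1\}\le\min\{w,1\}+x$. By Jensen's inequality and induction,
\[
\P[W_N\ge1]\le\E[\min\{W_N,1\}]\le W_0+3nNL^2e^{-q}\le W_0+\delta/2 .
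\]
The same argument applies to $V_N$. The size is therefore at most $W_0+V_0+\delta=\alpha$.

\emph{Power.} There are at most $n^K$ tuples, and a tuple in block $j$ is independent of $\cF_{j-1}$. By Lemma \ref{lem:radius}, with probability at least $1-\delta$,
\begin{align}\label{noclip}
|\ip{\bar\bH_i}{\bH(t)}|\le B+\|\btheta\|\quad\text{for all $1\le i<j\le N$ and all tuples $t$ in block $j$.}
\end{align}
On $\cG$ we have $\|\hat\bSigma\|_\op\lesssim\omega$. Also $q\lesssim\log n$ and $L\omega\gtrsim N\log n$. Hence
\begin{align}\label{Bsmall}
B/\omega\lesssim N^{-1/2},\qquad \|\btheta\|/\omega\le\|\bmu\|/N .
\end{align}
We analyze the untruncated returns conditionally on block $0$, on $\cG$, and intersect with the event \eqref{noclip} afterwards.

Suppose first that $\sigma\ge2\omega_0$ and $\|\bmu\|\le\delta^{-2}$. By \eqref{delta}, $\bb_j=\bw+a\sum_{1\le i<j}\bar\bH_i$ with
\[
\|\bw\|\lesssim\tau\delta^{-2},\qquad |a|\lesssim L\tau^2\delta^{-2}\lesssim\delta^{-2}/(N\omega).
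\]
By \eqref{Bsmall}, $\|\bw\|+N|a|(B+\|\btheta\|)\le1$. So every $\bb_j$ is admissible, and under \eqref{noclip} no truncation takes place.

Let $g_j=\ip{\bb_j}{\bH}$, and let $\beta_j$ be $\beta(g_j)$ computed conditionally on $\cF_{j-1}$. By \eqref{mom2}, \eqref{delta} and \eqref{Xbound}, $\|\beta_j\|_4\lesssim\delta^{-2}N^{-3/8}$. Thus $\sum_j\E[\beta_j^4]\lesssim\delta$, and $\max_j\beta_j\le\beta_0$ with probability at least $1-C\delta$. Put
\[
\eta_j=\big\{\cE_j(g_j)-1-\ip{\bDelta_j}{\bxi_j}/\delta\big\}\,\mathbb{I}(\beta_j\le\beta_0).
\]
Bernoulli's inequality gives $\E[\eta_j\mid\cF_{j-1}]\ge0$, and Lemma \ref{lem:product} gives $\sum_j\E[\eta_j^2]\lesssim\delta$. By Doob's inequality, all partial sums of the $\eta_j$ are at least $-1$ with probability at least $1-C\delta$. By Markov's inequality, the maximum in Lemma \ref{lem:hedge} is at most $\delta$ with probability at least $1-C\delta$. On all these events, induction on $j$ shows that every bet is placed and that
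\[
W_j=\alpha-2\delta+\sum_{i\le j}\ip{\bDelta_i}{\bxi_i}+\delta\sum_{i\le j}\eta_i\ge u_j(\bx_j,y_j)+\delta\ge\delta .
\]
In particular, $y_N\ge\hat c+\delta$ implies $W_N\ge1$. By \eqref{localpower}, the loss relative to $\Pi$ is at most $C\delta^{1/8}$.

Suppose next that $\|\bmu\|>\delta^{-2}$, with no condition on $\sigma$, and write $\bx=\bx_{N/2}$. By \eqref{ymoments}, $\|\bGamma\|_F\lesssim1$ and the inequalities of Chebyshev and Markov, the following hold with probability at least $1-C\delta^4$:
\[
\tfrac18\|\bmu\|^2\le y_{N/2}\le\|\bmu\|^2,\qquad
\tfrac14\|\bmu\|^2\le\ip{\bx}{\bmu}\le\|\bmu\|^2,\qquad
\bx^\top(\bGamma+\E[\bH\bH^\top])\bx\lesssim\|\bmu\|^2 .
\]
Condition on $\cF_{N/2}$ and suppose that they hold. Then $\bb^*=a\sum_{1\le i\le N/2}\bar\bH_i$ with $|a|\lesssim\delta/(N\omega\|\bmu\|)$. By \eqref{Bsmall}, $\bb^*$ is admissible, and under \eqref{noclip} no truncation takes place.

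The function $g=\ip{\bb^*}{\bH}$ has mean $\vartheta$ satisfying
\[
NL\vartheta=\delta\ip{\bx}{\bmu}/\sqrt{y_{N/2}}\ge1/(4\delta),\qquad \vartheta\lesssim\|\bmu\|/n\le1/N .
\]
With $g^\circ=(g-\vartheta)/(1+\vartheta)$, we have $\cE_j(g)=(1+\vartheta)^L\cE_j(g^\circ)$ and $\beta(g^\circ)\lesssim\delta N^{-1/2}$. The variables $\cE_j(g^\circ)$, $j>N/2$, are independent with mean one. By Lemma \ref{lem:product}, their variances are $\lesssim\delta^2/N$. Their product is therefore at least $1/2$ with probability at least $1-C\delta^2$. In that case
\[
V_N\ge\frac\delta2(1+\vartheta)^{LN/2}\ge\frac\delta2\exp\Big(\frac1{16\delta}\Big)\ge1 .
\]
The two cases together prove (b). The second case proves (c), whose hypothesis implies $\|\bmu\|^2\ge N/2$ on $\cG$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:geometry}]
For all $\ba,\bb\in\mathbb{R}^p$,
\begin{align}\label{monotone}
\tfrac12\|\bs(\ba)-\bs(\bb)\|^2\le\ip{\bs(\ba)-\bs(\bb)}{\bs(\ba-\bb)} .
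\end{align}
This is clear if $\ba$, $\bb$ or $\ba-\bb$ is zero. Otherwise it follows from the triangle inequality and the identity
\[
\ip{\bs(\ba)-\bs(\bb)}{\ba-\bb}=\tfrac12(\|\ba\|+\|\bb\|)\|\bs(\ba)-\bs(\bb)\|^2 .
\]

For a random vector, let $\Var$ denote the trace of its covariance. For $k\ne l$, put $\br_l(\by)=\E[\bs(\by-\bY_l)]$ and $v_{kl}=\Var(\br_l(\bY_k))$. The $l$th component of $\bpsi_k$ equals $-\sqrt{\lambda_l}\lambda_k\br_l$ up to an additive constant, so $\kappa^2v_{kl}\le\tr\bSigma$. Let $\bY_k'$ be an independent copy of $\bY_k$. Applying \eqref{monotone} and integrating first over $\bY_l$, we get
\[
\tfrac12\E\|\bs(\bY_k-\bY_l)-\bs(\bY_k'-\bY_l)\|^2\le\E\|\br_l(\bY_k)-\br_l(\bY_k')\|\le\sqrt{2v_{kl}} .
\]
The Efron--Stein inequality now gives $\Var(\bs(\bY_k-\bY_l))\le2\sqrt{2\tr\bSigma}/\kappa$.

Let $\bZ=\sum_l\lambda_l\{\bs(\bY_1-\bY_l)-\bs(\bY_2-\bY_l)\}$. By \eqref{monotone}, every summand has a nonnegative inner product with $\bs(\bY_1-\bY_2)$. If $\bY_1\ne\bY_2$, the first two inner products are $\lambda_1$ and $\lambda_2$, so that $\|\bZ\|\ge2\kappa$. Also $\|\E[\bZ]\|\le2\|\btheta\|/\sqrt\kappa$. Therefore
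\[
2\kappa^2\le\E\|\bZ\|^2\le\frac4\kappa\|\btheta\|^2+\frac8\kappa\sqrt{2\tr\bSigma},
\]
which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We prove (i) $\implies$ (ii) $\implies$ (iii) $\implies$ (i).

(i) $\implies$ (ii): Let $N$ be the largest even integer not exceeding $(n^2/p_n)^{1/8}$. Then $N\to\infty$ and $N\le n^{1/4}$. Use the threshold test if it is defined and $N\ge N_0$, and never reject otherwise. The level is at most $\alpha$ by Theorem \ref{thm:threshold}(a). If $\|\btheta\|^2\ge c_\kappa/2$, part (c) of that theorem applies for large $n$. Otherwise, Lemma \ref{lem:geometry} gives
\[
\sigma\ge\tr\bSigma/\sqrt{Kp}\gtrsim N^4/n
\]
for $p\le p_n$, and part (b) applies for large $n$. The last assertion of the theorem follows in the same way from Theorem \ref{thm:betting}, with $p_n\log^2n$ in place of $p_n$ in the definition of $N$.

(ii) $\implies$ (iii) is immediate.

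(iii) $\implies$ (i): Suppose that $p=p_n\ge c_0n^2$ along a subsequence, for some $c_0>0$. Fix a unit vector $\be$. Let $\P_\epsilon$ be the law of the sample when
\[
\nu_1=(1-\epsilon)\,\cN(a\be,\bI_p)+\epsilon\,(\text{unit mass at }-z\be),\qquad
\nu_k=\cN(\bzero,\bI_p),\quad k\ge2 .
\]
By rotational symmetry, $\E[\bs(-z\be-\bY_2)]=-b\be$, and we choose $z$ so large that $b\ge1/2$. Similarly, for $\bU\sim\cN(a\be,2\bI_p)$ we have $\E[\bs(\bU)]=h(a)\be$, where $h$ is continuous, $h(0)=0$ and $h(a)\to1$ as $a\to\infty$. For $k\ge2$,
\begin{align}\label{contam}
\E_\epsilon[\bs(\bY_1-\bY_k)]=\{(1-\epsilon)h(a)-\epsilon b\}\be ,
\end{align}
and the expected signs between the other groups vanish. So $\|\btheta\|$ is of the same order as the norm of \eqref{contam}.

Fix a large constant $\Lambda$, and put $\epsilon_0=\Lambda/n_1$ and $\epsilon_1=1/n_1$. Choose $a$ so that \eqref{contam} vanishes at $\epsilon_0$. Then $\P_{\epsilon_0}$ satisfies $\mathrm{H}_0$, while $\|\btheta\|\gtrsim\Lambda/n$ under $\P_{\epsilon_1}$. Both models belong to $\mathcal{P}_p$.

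Let $J$ be the number of observations equal to $-z\be$. The likelihood ratio of $\P_{\epsilon_1}$ to $\P_{\epsilon_0}$ is at least $\Lambda^{-J}$, and $\P_{\epsilon_0}[J>2\Lambda]\le1/\Lambda$. Any tests with asymptotic level $\alpha$ therefore satisfy
\begin{align}\label{typeII}
1-\E_{\epsilon_1}[\varphi_{n,p}]\ge\Lambda^{-2\Lambda}\{1-\alpha-1/\Lambda-o(1)\}.
\end{align}

We compare this with the benchmark. For any unit vector $\bw$ and any $a$, the Gaussian Poincar\'e inequality gives
\begin{align}\label{poincare}
\Var\ip{\bw}{\bs(\bU)}\le2\E\|\bU\|^{-2}\le1/(p-3).
\end{align}
Under $\P_{\epsilon_1}$, the covariance of each $\bs(\bY_k-\bY_l)$ is thus bounded by $\bI_p/(p-3)$ plus a nonnegative definite matrix of trace at most $4\epsilon_1$. Since $\bSigma\preceq\kappa^{-1}\Cov(\bH)$, we get $\sigma\lesssim p^{-1/2}+1/n$. Hence $m=n\|\btheta\|^2$ satisfies $m\ge c_1\Lambda^2\sigma$, where $c_1>0$ depends on $c_0$ but not on $\Lambda$ or $n$.

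For $\bG\sim\cN(\bzero,\bSigma)$, the variable $X=\|\sqrt n\,\btheta+\bG\|^2-m-\tr\bSigma$ satisfies
\[
\E[e^{-tX}]\le\exp\{t^2(\sigma^2+2\sigma m)\},\qquad t>0,
\]
as is seen by diagonalizing $\bSigma$. Chebyshev's inequality gives $c_\alpha(\bSigma)-\tr\bSigma\le\sigma\sqrt{2/\alpha}$. So, whenever $m\ge2\sigma\sqrt{2/\alpha}$,
\begin{align}\label{gausstail}
1-\Pi\le\P[X\le-m/2]\le\exp\Big\{-\frac{m^2}{16(\sigma^2+2\sigma m)}\Big\}\le\exp\Big(-\frac{m}{48\sigma}\Big).
\end{align}
For a sufficiently large fixed $\Lambda$, we have $\exp(-c_1\Lambda^2/48)<\Lambda^{-2\Lambda}(1-\alpha-1/\Lambda)$. By \eqref{typeII} and \eqref{gausstail}, $\Pi-\E_{\epsilon_1}[\varphi_{n,p}]$ then has a positive lower limit along the subsequence. This contradicts (iii).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:shift}]
Write $\ba=a\be$ with $a\ge0$, and use the notation of the preceding proof. The given alternative is $\P_0$, and $\|\btheta\|\asymp h(a)$ under it. For $\epsilon=h(a)/\{h(a)+b\}$, the law $\P_\epsilon$ satisfies $\mathrm{H}_0$ and dominates $(1-\epsilon)^{n_1}\P_0$. The power is therefore at most
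\[
\alpha(1-\epsilon)^{-n_1}\le\alpha\{1+2h(a)\}^{n_1}\le\alpha\exp(Cn\|\btheta\|).
\]
By \eqref{poincare}, $\sigma\lesssim p^{-1/2}$. If $p/n^2\to\infty$, choose $a$ with $h(a)=n^{-1}(n^2/p)^{1/8}$. Then $n\|\btheta\|\to0$ and $n\|\btheta\|^2/\sigma\gtrsim(p/n^2)^{1/4}\to\infty$, so $\Pi\to1$ by \eqref{gausstail}.
\end{proof}

\end{document}
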